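\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bs}{\boldsymbol}

\title{Sharp parameter ranges for splitting algorithms\\ with increasing metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

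\begin{document}
\maketitle

\begin{abstract}
We determine, up to boundary cases, the step sizes and constant relaxation parameters for which the variable metric primal-dual algorithm converges weakly for all increasing metrics in all Hilbert spaces. Outside this range, the iterates can grow geometrically, even when the set-valued operators are normal cones and the metric updates have rank one. In particular, under increasing metrics, the step size threshold of the Chambolle--Pock method is $1$ instead of $4/3$, and no step size is safe if its extrapolation parameter is less than $1$. The step size bound of the underrelaxed variable metric forward-backward algorithm is shown to be optimal already for variational inequalities. The divergent examples are infinite-dimensional. Their finite-dimensional sections have transient growth exponential in the dimension.
\end{abstract}

\section{Introduction}

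Variable metric splitting methods are usually analyzed under the assumption that the metrics increase, possibly up to summable perturbations \cite{CV13,CV14}. Glaudin \cite{Gla} combined this assumption with the overrelaxations of \cite{CY15}. He obtained a forward-backward algorithm in which underrelaxation permits steps of up to four times the cocoercivity constant, as well as an overrelaxed primal-dual algorithm. We ask how far the parameter ranges of these two algorithms can be enlarged. Both apply to systems of the form
\begin{equation}
\label{e:prob}
0\in Ax+L^*v+Cx,\qquad 0\in Bv-Lx+Dv,
\end{equation}
where $A$ and $B$ are maximally monotone, $L$ is linear and bounded, and $C$ and $D$ are cocoercive with constants $\beta_1$ and $\beta_2$. Without errors and with a constant relaxation parameter $\lambda\in\left]0,2\right[$, both are covered by the case $\theta=1$ of
\begin{equation}
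\label{e:algo}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
p_n=J_{U_nA}\big(x_n-U_n(L^*v_n+Cx_n)\big)\\
q_n=J_{V_nB}\big(v_n+V_n\big(L(p_n+\theta(p_n-x_n))-Dv_n\big)\big)\\
x_{n+1}=x_n+\lambda(p_n-x_n)\\
v_{n+1}=v_n+\lambda(q_n-v_n).
\end{array}
\right.
\end{array}
\end{equation}
Here $U_n\preccurlyeq U_{n+1}\preccurlyeq\tau\Id$ and $V_n\preccurlyeq V_{n+1}\preccurlyeq\sigma\Id$. Set $s=\tau\sigma\|L\|^2$, $\ell_1=\tau/\beta_1$, and $\ell_2=\sigma/\beta_2$.

For constant metrics, the classical conditions of \cite{CP11,Con13,Vu13} are now known to be conservative. Consider the Chambolle--Pock method, in which $A$ and $B$ are subdifferentials, $C=0$, $D=0$, and $\lambda=1$. For $\theta=1$, the condition $s<1$ can be replaced by $s<4/3$ \cite{HMXY,LY,MCJH}. More generally, weak convergence holds in Hilbert spaces if $\theta>1/2$ and $s<4/(1+2\theta)$ \cite{BUG}, and for small enough $s$ if $0<\theta\leq 1/2$ \cite{Upa}. Larger parameter ranges in the presence of a smooth term are studied in \cite{CKCH,DY,LY}, and variable indefinite proximal terms in Euclidean spaces in \cite{GY}. One may therefore expect that the ranges of \cite{Gla} can be enlarged in the same way. We prove that they cannot, and we find the thresholds that hold under increasing metrics.
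\begin{itemize}
\item
Let $\theta=1$ and $s>0$. Then \eqref{e:algo} converges weakly if
\begin{equation}
\label{e:range}
\max\{\ell_1,\ell_2\}<\kappa\quad\text{and}\quad
s<\Big(1-\frac{\ell_1}{\kappa}\Big)\Big(1-\frac{\ell_2}{\kappa}\Big),
\quad\text{where}\quad\kappa=4-2\lambda,
\end{equation}
and it can diverge geometrically at every point outside the closure of this range. If $C$ and $D$ are required to be gradients, the same statement holds with $\kappa=2/\lambda$ for $\lambda\leq 1$ and with $\kappa=4-2\lambda$ for $\lambda\geq 1$ (Theorem~\ref{t:pd}).
\item
The threshold on $s$ for the Chambolle--Pock method is $(2\theta-1)/\theta^2$ if $\theta\geq 1$, and it is $0$ if $\theta<1$ (Theorem~\ref{t:cp}).
\item
For $\lambda\leq 1$, the forward-backward bound $\ell_1<4-2\lambda$ cannot be increased, even if $A$ is a normal cone operator and $C$ is linear (Proposition~\ref{p:fb}).
\end{itemize}
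The convergence statements rest on standard arguments and are partly known. The contribution lies in the matching counterexamples. In all of them, $A$ and $B$ are normal cone operators, and each iteration raises one diagonal entry of the metrics from a small value to its final value. This small value depends on the parameters, and the spaces are infinite-dimensional. In finite dimension we obtain exponential transient growth, not divergence.

The idea is as follows. To certify that a vector is normal to a convex set at $p_n$, one must test it against the earlier points $p_k$ and against the later ones. An increasing metric lets us satisfy all the tests against later points at an arbitrarily small cost. Inequalities of that kind are what the enlarged range of \cite{BUG} relies on. This view was suggested by the distinction between causal and anticausal multipliers in \cite{ZF}. Building a convex set from prescribed points and normals is a standard device in performance estimation \cite{THG}.

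Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} gives a general construction of divergent orbits, which is applied to the forward-backward algorithm in Section~\ref{sec:4} and to primal-dual algorithms in Section~\ref{sec:5}.

\section{Notation and background}
\label{sec:2}

All Hilbert spaces are real, and our terminology is that of \cite{BC}. The symbol $\preccurlyeq$ stands for the Loewner order, $\|x\|_U^2=\scal{Ux}{x}$, $J_A=(\Id+A)^{-1}$, and $N_K$ is the normal cone operator of a closed convex set $K$. Given $\ell\geq 0$, let $\CC_\ell(\HH)$ be the set of operators $C\colon\HH\to\HH$ such that
\[
(\forall x\in\HH)(\forall y\in\HH)\quad\|Cx-Cy\|^2\leq\ell\scal{x-y}{Cx-Cy}.
\]
These are the $1/\ell$-cocoercive operators if $\ell>0$ and the constant ones if $\ell=0$. They are $\ell$-Lipschitzian. A \emph{gradient} is always the gradient of a convex function.

The substitution $(x,v)\mapsto(x/\sqrt\tau,v/\sqrt\sigma)$ reduces \eqref{e:algo} to the case $\tau=\sigma=1$ and leaves $s$, $\ell_1$, and $\ell_2$ unchanged. We therefore fix $\lambda\in\left]0,2\right[$, $\theta\in\RR$, and $s,\ell_1,\ell_2\in\left[0,+\infty\right[$, and adopt the following definition.

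\begin{definition}
\label{d:1}
An \emph{instance} consists of Hilbert spaces $\HH$ and $\GG$, maximally monotone operators $A$ on $\HH$ and $B$ on $\GG$, operators $C\in\CC_{\ell_1}(\HH)$ and $D\in\CC_{\ell_2}(\GG)$, and a bounded linear operator $L\colon\HH\to\GG$ such that \eqref{e:prob} has a solution, together with self-adjoint operators $U_n$ and $V_n$ such that, for some $\alpha>0$ and every $n$,
\begin{equation}
\label{e:metrics}
\alpha\Id\preccurlyeq U_n\preccurlyeq U_{n+1}\preccurlyeq\Id,\quad
\alpha\Id\preccurlyeq V_n\preccurlyeq V_{n+1}\preccurlyeq\Id,\quad
\big\|\sqrt{V_n}L\sqrt{U_n}\big\|^2\leq s.
\end{equation}
An \emph{orbit} is a sequence $(x_n,v_n)_{n\in\NN}$ generated by \eqref{e:algo}.
\end{definition}

With an arbitrary sequence $(x_n,v_n)$ we associate
\begin{equation}
\label{e:data}
\begin{aligned}
d_n&=(x_{n+1}-x_n)/\lambda,& p_n&=x_n+d_n,& a_n&=-U_n^{-1}d_n-L^*v_n-Cx_n,\\
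e_n&=(v_{n+1}-v_n)/\lambda,& q_n&=v_n+e_n,& b_n&=-V_n^{-1}e_n+L(p_n+\theta d_n)-Dv_n.
\end{aligned}
\end{equation}
The resolvents in \eqref{e:algo} are single-valued and everywhere defined \cite[Lemma~3.7]{CV14}. Hence the sequence is an orbit if and only if
\begin{equation}
\label{e:incl}
(\forall n\in\NN)\quad a_n\in Ap_n\quad\text{and}\quad b_n\in Bq_n.
\end{equation}
As in \cite{CV14,HY12}, set $M_n\colon(x,v)\mapsto(U_n^{-1}x-L^*v,V_n^{-1}v-Lx)$. Its quadratic form is
\[
Q_n(x,v)=\|x\|^2_{U_n^{-1}}+\|v\|^2_{V_n^{-1}}-2\scal{Lx}{v}.
\]

\begin{lemma}
\label{l:id}
For every sequence $(x_n,v_n)$, the vectors in \eqref{e:data} satisfy
\begin{multline}
\label{e:id}
\scal{a_n}{p_n}+\scal{b_n}{q_n}+\scal{Cx_n}{p_n}+\scal{Dv_n}{q_n}\\
=\frac{Q_n(x_n,v_n)-Q_n(x_{n+1},v_{n+1})}{2\lambda}
-\Big(1-\frac\lambda2\Big)Q_n(d_n,e_n)+(\theta-1)\scal{Ld_n}{q_n}.
\end{multline}
\end{lemma}
\begin{proof}
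We have
\[
(a_n+Cx_n,b_n+Dv_n)=-M_n(d_n,e_n)+(-L^*q_n,Lp_n)+(0,(\theta-1)Ld_n).
\]
Take the scalar product with $(p_n,q_n)=(x_n,v_n)+(d_n,e_n)$. The middle term contributes $0$, and it remains to expand $Q_n\big((x_n,v_n)+\lambda(d_n,e_n)\big)$.
\end{proof}

To \emph{center} an instance at a solution $(\bar x,\bar v)$ is to replace $A$, $B$, $C$, and $D$ by
\[
A(\cdot+\bar x)+L^*\bar v+C\bar x,\quad B(\cdot+\bar v)-L\bar x+D\bar v,\quad
C(\cdot+\bar x)-C\bar x,\quad D(\cdot+\bar v)-D\bar v.
\]
This translates the orbits by $-(\bar x,\bar v)$ and preserves gradients and subdifferentials. After centering, $0\in A0$, $0\in B0$, $C0=0$, and $D0=0$. The next lemma adapts the argument of \cite[Theorem~3.3]{CV13}.

\begin{lemma}
\label{l:conv}
Let $s<1$, let $\varepsilon\geq 0$, and consider an orbit. Suppose that, after centering at any solution, there are real numbers
\[
0\leq\phi_n=O\big(\scal{a_{n-1}}{p_{n-1}}+\scal{Cx_n}{x_n}+\scal{Dv_n}{v_n}\big)
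\]
such that, for every $n\geq 1$,
\begin{equation}
\label{e:lyap}
\frac{Q_n(x_{n+1},v_{n+1})}{2\lambda}+\phi_{n+1}\leq
\frac{Q_n(x_n,v_n)}{2\lambda}+\phi_n-\varepsilon\big(\|d_n\|^2+\|e_n\|^2\big).
\end{equation}
Then the orbit is bounded. If $\varepsilon>0$, it converges weakly to a solution to \eqref{e:prob}.
\end{lemma}
\begin{proof}
By \eqref{e:metrics}, $M_n\succcurlyeq M_{n+1}\succcurlyeq(1-\sqrt s)\Id$. Thus $Q_n(x_n,v_n)/(2\lambda)+\phi_n$ decreases, and the orbit is bounded. Suppose that $\varepsilon>0$. Then $d_n\to 0$ and $e_n\to 0$, so the right-hand side of \eqref{e:id} tends to $0$. Hence so do the four nonnegative numbers $\scal{a_n}{p_n}$, $\scal{b_n}{q_n}$, $\scal{Cx_n}{x_n}$, and $\scal{Dv_n}{v_n}$, and therefore $\phi_n\to 0$. In the original variables, this shows that $Q_n((x_n,v_n)-z)$ converges for every solution $z$.

The operator $(x,v)\mapsto(Ax+L^*v+Cx)\times(Bv-Lx+Dv)$ is maximally monotone \cite[Corollary~25.5]{BC}. Its value at $(p_n,q_n)$ contains $(a_n+L^*q_n+Cp_n,b_n-Lp_n+Dq_n)$, which tends to $0$. By \cite[Proposition~20.38]{BC}, every weak sequential cluster point of the orbit is a solution. Let $z$ and $z'$ be two such points. The decreasing sequence $(M_n)$ converges pointwise to some $M\succcurlyeq(1-\sqrt s)\Id$. Subtracting the two convergent sequences associated with $z$ and $z'$, we see that $\scal{(x_n,v_n)}{M_n(z-z')}$ converges. It follows that $\scal{z-z'}{M(z-z')}=0$, that is, $z=z'$.
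\end{proof}

\section{Main divergence result}
\label{sec:3}

The following theorem starts from a stationary sequence $(S^n\xi,S^n\eta)$, which need not be an orbit, and produces an orbit that grows geometrically.

\begin{theorem}
\label{t:main}
Let $\EE$ be a Hilbert space and let $S\colon\EE\to\EE$ be a surjective linear isometry. Let $C_0\in\CC_{\ell_1}(\EE)$ and $D_0\in\CC_{\ell_2}(\EE)$ be positively homogeneous operators which commute with $S$. Let $\xi,\eta\in\EE$, set $d=(S\xi-\xi)/\lambda$ and $e=(S\eta-\eta)/\lambda$, and define, for $k\in\ZZ$ and $j\in\{1,2\}$,
\begin{equation}
\label{e:r}
\begin{aligned}
r_1(k)&=\scal{-d-\sqrt s\,\eta-C_0\xi}{S^k(\xi+d)},\\
r_2(k)&=\scal{-e+\sqrt s\,(\xi+(1+\theta)d)-D_0\eta}{S^k(\eta+e)},\\
\delta_j&=\max\big\{0,\textstyle\sup_{k<0}r_j(k)\big\}-r_j(0).
\end{aligned}
\end{equation}
Assume {\rm(a)} or {\rm(b)} below.
\begin{itemize}
\item[\rm(a)] $s>0$, and $r_1(0)+r_2(0)>(\theta-1)c/\lambda$ for some $c>\max\{0,\delta_1,\delta_2\}$.
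\item[\rm(b)] $s=0$, $\eta=0$, and $\delta_1<0$.
\end{itemize}
Then there exist an instance with $\GG=\HH$, an orbit, and $\rho>1$ with the following properties.
\begin{enumerate}
\item
$A$ and $B$ are the normal cone operators of closed convex sets which contain $0$, $L$ is $\sqrt s$ times an orthogonal projector, and $(0,0)$ solves \eqref{e:prob}.
\item
$C$ and $D$ are linear if $C_0$ and $D_0$ are linear, and they are gradients if $C_0$ and $D_0$ are gradients.
\item
For some $\alpha\in\left]0,1\right[$ and some orthonormal sequence $(u_m)_{m\in\NN}$,
\begin{equation}
\label{e:Un}
(\forall n\in\NN)\quad U_n=V_n=\Id-(1-\alpha)\sum_{m\geq n}\scal{\cdot}{u_m}u_m.
\end{equation}
\item
$x_0\neq 0$ and, for every $n\in\NN$, $\|x_n\|=\rho^n\|x_0\|$ and $\|v_n\|=\rho^n\|v_0\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{pattern} consists of the following objects on a Hilbert space $\mathcal F$:
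\begin{itemize}
\item positively homogeneous operators $C\in\CC_{\ell_1}(\mathcal F)$ and $D\in\CC_{\ell_2}(\mathcal F)$, and a linear operator $L$ with $\|L\|^2\leq s$;
\item metrics $(U_i,V_i)_{i\in\ZZ}$ which satisfy \eqref{e:metrics}, and which equal $\Id$ unless otherwise specified;
\item a sequence $(x_i,v_i)_{i\in\ZZ}$ which is zero near $-\infty$ and constant near $+\infty$.
\end{itemize}
The associated sequences \eqref{e:data} are bounded and zero near $-\infty$. For $\rho>1$ and $k\in\ZZ$, we can thus define the \emph{correlations}
\[
R_1^\rho(k)=\sum_{i\in\ZZ}\rho^{-2i}\scal{a_i}{p_{i+k}},\qquad
R_2^\rho(k)=\sum_{i\in\ZZ}\rho^{-2i}\scal{b_i}{q_{i+k}}.
\]
The pattern is \emph{finite} if one of $(a_i)$ and $(p_i)$ has finite support, and so has one of $(b_i)$ and $(q_i)$. In that case the sums also make sense for $\rho=1$. We denote them by $R_j(k)$, and they are bounded in $k$. Correlations add under Hilbert direct sums of patterns. Multiplying $(x_i,v_i)$ by $\sqrt c$ multiplies them by $c$. A direct sum of finite patterns also has well-defined bounded correlations $R_j$.

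\medskip
\noindent\emph{Step 1: From a pattern to an orbit.}
Suppose that a pattern and a number $\rho>1$ satisfy
\begin{equation}
\label{e:goal}
(\forall j\in\{1,2\})(\forall k\in\ZZ)\quad\max\{0,R_j^\rho(k)\}\leq R_j^\rho(0).
\end{equation}
On $\HH=\ell^2(\ZZ;\mathcal F)$, let $\bs C$, $\bs D$, and $\bs L$ act as $C$, $D$, and $L$ in each coordinate, and let $\bs U_n$ and $\bs V_n$ act as $U_{n-m}$ and $V_{n-m}$ in coordinate $m$. Then $\bs C\in\CC_{\ell_1}(\HH)$, $\bs D\in\CC_{\ell_2}(\HH)$, and \eqref{e:metrics} holds. Set
\[
\bs x_n=(\rho^mx_{n-m})_{m\in\ZZ}\quad\text{and}\quad\bs v_n=(\rho^mv_{n-m})_{m\in\ZZ}.
\]
We have $\|\bs x_n\|^2=\rho^{2n}\sum_i\rho^{-2i}\|x_i\|^2<+\infty$, and similarly for $\bs v_n$. By homogeneity, \eqref{e:data} gives $\bs p_n=(\rho^mp_{n-m})_m$ and $\bs a_n=(\rho^ma_{n-m})_m$. Therefore
\[
\scal{\bs a_n}{\bs p_k}=\rho^{2n}R_1^\rho(k-n).
\]
Let $K_1$ be the closed convex hull of $\{0\}\cup\{\bs p_k\}_{k\in\NN}$. By \eqref{e:goal}, $\scal{\bs a_n}{\cdot}$ attains its maximum over $K_1$ at $\bs p_n$, that is, $\bs a_n\in N_{K_1}\bs p_n$. In the same way, $\bs b_n\in N_{K_2}\bs q_n$, where $K_2$ is the closed convex hull of $\{0\}\cup\{\bs q_k\}_{k\in\NN}$. With $A=N_{K_1}$ and $B=N_{K_2}$, the point $(0,0)$ solves \eqref{e:prob} and, by \eqref{e:incl}, $(\bs x_n,\bs v_n)_{n\in\NN}$ is an orbit.

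We now achieve \eqref{e:goal} with a direct sum of at most four patterns. All the error terms below are uniform in $k$.

\medskip
\noindent\emph{Step 2: Truncating the stationary sequence.}
Let $N\geq 3$ be an integer. Take $\mathcal F=\EE$, $C=C_0$, $D=D_0$, $L=\sqrt s\Id$, and
\[
(x_i,v_i)=N^{-1/2}(S^i\xi,S^i\eta)\quad\text{if}\;\;0\leq i<N,\qquad(x_i,v_i)=(0,0)\quad\text{otherwise}.
\]
For $0\leq i\leq N-2$, the vectors $a_i$, $p_i$, $b_i$, and $q_i$ are the images under $N^{-1/2}S^i$ of the four vectors which appear in $r_1(0)$ and $r_2(0)$. They are $O(N^{-1/2})$ for $i\in\{-1,N-1\}$, and zero for all other $i$. Hence
\[
R_j(k)=N^{-1}\max\{N-1-|k|,0\}\,r_j(k)+O(1/N).
\]
As $N\to+\infty$, this yields
\begin{equation}
\label{e:window}
R_j(0)=r_j(0)+o(1)\quad\text{and}\quad\sup_{k<0}R_j(k)-R_j(0)\leq\delta_j+o(1).
\end{equation}

\medskip
\noindent\emph{Step 3: Earlier points.}
This step is used only in case (a). Take $\mathcal F=\RR$, $C=D=0$, $L=\sqrt s$, and
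\[
t_i=\max\{1-|i|/N,0\},\qquad x_i=\frac{N^{1/4}}{\sqrt s}\,t_i,\qquad
v_i=\begin{cases}0,&\text{if}\;\;i<0;\\ N^{-1/4},&\text{if}\;\;i\geq 0.\end{cases}
\]
The sequences $(d_i)$, $(p_i)$, and $(b_i)$ vanish for $|i|>N$, so the pattern is finite. We claim that
\begin{equation}
\label{e:ramp}
R_1(0)+R_2(0)=\frac{1-\theta}{\lambda}+o(1)\quad\text{and}\quad
\sup_{k<0}R_j(k)-R_j(0)\leq-1+o(1).
\end{equation}
The only nonzero $e_i$ is $e_{-1}=N^{-1/4}/\lambda$. Furthermore, $\sum_i|d_i-d_{i-1}|=O(N^{-3/4})$, $\sum_id_i^2=O(N^{-1/2})$, and
\begin{equation}
\label{e:pb}
\sqrt s\,N^{-1/4}p_i=t_i+\frac{t_{i+1}-t_i}{\lambda},\qquad
N^{-1/4}b_i=t_i+(1+\theta)\frac{t_{i+1}-t_i}{\lambda}-N^{-1/4}e_i.
\end{equation}
Since $(t_i)$ is even and $|t_{i+1}-t_i|\leq 1/N$, we get
\begin{align*}
R_1(k+1)-R_1(k)&=\sum_i(a_{i-1}-a_i)p_{i+k}\\
&=\sqrt s\,N^{-1/4}p_k+\sum_i(d_i-d_{i-1})p_{i+k}=t_k+O(N^{-1/2}),\\
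R_2(k+1)-R_2(k)&=\sum_ib_i(q_{i+k+1}-q_{i+k})\\
&=N^{-1/4}\Big(\frac1\lambda b_{-k-2}+\Big(1-\frac1\lambda\Big)b_{-k-1}\Big)=t_k+O(N^{-1/2}).
\end{align*}
Both increments vanish for $|k|>2N$. For $k<0$, the sum $\Sigma_k=t_k+\cdots+t_{-1}$ satisfies $\Sigma_k\geq\min\{|k|,2N\}/6$. Adding the increments therefore gives $R_j(0)-R_j(k)=(1+O(N^{-1/2}))\Sigma_k$. As $\Sigma_k\geq 1-1/N$, the second part of \eqref{e:ramp} follows. For the first part, telescoping gives $\sum_id_ip_i=(1-\lambda/2)\sum_id_i^2=o(1)$. Thus, by \eqref{e:pb},
\begin{align*}
R_1(0)&=-\sum_id_ip_i-\sqrt s\,N^{-1/4}\sum_{i\geq 0}p_i=-\sum_{i\geq 0}t_i+\frac1\lambda+o(1),\\
R_2(0)&=N^{-1/4}\Big(\frac{b_{-1}}{\lambda}+\sum_{i\geq 0}b_i\Big)=\frac1\lambda+\sum_{i\geq 0}t_i-\frac{1+\theta}{\lambda}+o(1).
\end{align*}
This proves \eqref{e:ramp}.

\medskip
\noindent\emph{Step 4: Later points.}
In case (a), set $\mathcal J=\{1,2\}$ and form the direct sum of the pattern of Step~2 and $\sqrt c$ times that of Step~3. In case (b), set $\mathcal J=\{1\}$ and keep the pattern of Step~2 alone. Note that, in case (b), $r_1(0)\geq-\delta_1>0$. By \eqref{e:window} and \eqref{e:ramp}, we can fix $N$ so large that the resulting correlations satisfy
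\begin{equation}
\label{e:past}
\sum_{j\in\mathcal J}R_j(0)>0\quad\text{and}\quad(\forall j\in\mathcal J)\quad\sup_{k<0}R_j(k)<R_j(0).
\end{equation}
The next pattern is the only one in which the metric varies. Let $\varepsilon\in\left]0,1\right[$. Take $\mathcal F=\RR$, $C=D=L=0$, and
\[
U_i=V_i=\begin{cases}\varepsilon^5,&\text{if}\;\;i\leq 0;\\ 1,&\text{if}\;\;i\geq 1,\end{cases}
\qquad
x_i=\begin{cases}0,&\text{if}\;\;i\leq 0;\\ \lambda\varepsilon^3,&\text{if}\;\;i=1;\\ \lambda(\varepsilon^3+\varepsilon),&\text{if}\;\;i\geq 2.\end{cases}
\]
Take $v_i=x_i$ in case (a) and $v_i=0$ in case (b). The only nonzero terms of $(a_i)$ are $a_0=-\varepsilon^{-2}$ and $a_1=-\varepsilon$. In addition, $p_i=0$ for $i<0$, $p_0=\varepsilon^3$, $p_1=\varepsilon+\lambda\varepsilon^3$, and $p_i=\lambda(\varepsilon+\varepsilon^3)$ for $i\geq 2$. This pattern is finite, and its correlations of index $j\in\mathcal J$ equal
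\[
-\varepsilon^{-2}p_k-\varepsilon p_{k+1}.
\]
They are $O(\varepsilon)$ for $k\leq 0$, and at most $-\min\{1,\lambda\}/\varepsilon$ for $k\geq 1$. We add this pattern to the one in \eqref{e:past}, whose correlations are bounded. For a small enough $\varepsilon$, which we now fix, the sum satisfies
\begin{equation}
\label{e:both}
\sum_{j\in\mathcal J}R_j(0)>0\quad\text{and}\quad(\forall j\in\mathcal J)\quad\sup_{k\neq 0}R_j(k)<R_j(0).
\end{equation}

\medskip
\noindent\emph{Step 5: Balancing and choosing $\rho$.}
Every finite pattern satisfies
\begin{equation}
\label{e:rho}
R_j^\rho(k)=\rho^{2\min\{k,0\}}R_j(k)+o(1)\quad\text{as}\quad\rho\downarrow 1.
\end{equation}
Indeed, there is an integer $I$, independent of $k$, such that the term of index $i$ in $R_j(k)$ vanishes unless $\min\{i,i+k\}=i+\min\{k,0\}$ lies in $[-I,I]$. For these $2I+1$ indices, the ratio of $\rho^{-2i}$ to $\rho^{2\min\{k,0\}}$ lies in $[\rho^{-2I},\rho^{2I}]$. By additivity, \eqref{e:rho} also holds for the pattern in \eqref{e:both}.

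In case (b), we have $R_1(0)>0$ and $R_2^\rho\equiv 0$. Hence \eqref{e:both} and \eqref{e:rho} imply \eqref{e:goal} for $\rho$ close to $1$.

In case (a), set $\mu=(R_2(0)-R_1(0))/2$ and $h=\sqrt{1-\rho^{-2}}$. We add a last pattern, in which $\mathcal F=\RR$, $C=D=0$, $L=\sqrt s$, and $(x_i,v_i)$ equals $(0,0)$ for $i<0$ and $(h,-\mu h/\sqrt s)$ for $i\geq 0$. When $i\geq 0$ and $i+k\geq 0$, it satisfies $a_ip_{i+k}=\mu h^2=-b_iq_{i+k}$. At most two other terms in each correlation are nonzero, and they are $O(h^2)$. Its two correlations are therefore $\pm\mu\rho^{2\min\{k,0\}}+O(h^2)$. Those of the complete direct sum are
\[
\rho^{2\min\{k,0\}}\widetilde R_j(k)+o(1),\quad\text{where}\quad
\widetilde R_1=R_1+\mu\quad\text{and}\quad\widetilde R_2=R_2-\mu.
\]
By \eqref{e:both}, $\widetilde R_j(0)=(R_1(0)+R_2(0))/2>\max\{0,\sup_{k\neq 0}\widetilde R_j(k)\}$. Again \eqref{e:goal} holds for $\rho$ close to $1$.

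Step~1 now yields (i) and (iv), since the sequence $(x_i)$ of Step~4 is not zero. The operators $\bs C$ and $\bs D$ are direct sums of copies of $C_0$, respectively $D_0$, and of zero operators, which gives (ii). Finally, (iii) holds with $\alpha=\varepsilon^5$, where $u_m$ is the unit vector of the line of Step~4 in coordinate $m$.
\end{proof}

\begin{corollary}
\label{c:finite}
Under the assumptions of Theorem~\ref{t:main}, there exist $\alpha>0$ and $\rho>1$ with the following property. For every integer $N\geq 1$, there is an instance, with lower bound $\alpha$ in \eqref{e:metrics}, such that $\HH$ and $\GG$ have dimension at most $N+1$, $A$ and $B$ are normal cone operators of polytopes, $(0,0)$ is a solution, and some orbit satisfies
\[
\|(x_N,v_N)\|=\rho^N\|(x_0,v_0)\|>0.
\]
Property {\rm(ii)} of Theorem~\ref{t:main} holds for this instance as well.
\end{corollary}
\begin{proof}
Take the instance and the orbit of Theorem~\ref{t:main}. Let $P$ and $P'$ be the orthogonal projectors onto the spans of $\{x_0,\ldots,x_N\}$ and $\{v_0,\ldots,v_N\}$. On these spans, use the restrictions of $PC$, $P'D$, and $P'L$, and the metrics whose inverses are the restrictions of $PU_n^{-1}$ and $P'V_n^{-1}$. The cocoercivity bounds, property (ii), and \eqref{e:metrics} are preserved. Replace the two convex sets by the convex hulls of $\{0,p_0,\ldots,p_{N-1}\}$ and $\{0,q_0,\ldots,q_{N-1}\}$. For $n<N$, the vectors $a_n$ and $b_n$ become $Pa_n$ and $P'b_n$, which are normal to these polytopes at $p_n$ and $q_n$. The first $N$ iterations are thus unchanged.
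\end{proof}

\begin{remark}
All the counterexamples below come from Theorem~\ref{t:main}. For the corresponding parameters, Corollary~\ref{c:finite} shows that any estimate $\|(x_n,v_n)-z\|\leq c\|(x_0,v_0)-z\|$, valid for all orbits and solutions $z$ in Euclidean spaces, requires a constant $c$ which is exponential in the dimension.
\end{remark}

\section{Application to the forward-backward algorithm}
\label{sec:4}

We first use case (b) of Theorem~\ref{t:main}. It shows that no constant underrelaxation makes steps of length $4\beta$ safe, even for variational inequalities.

\begin{proposition}
\label{p:fb}
Let $\beta>0$, let $\lambda\in\left]0,1\right]$, and let $\gamma>(4-2\lambda)\beta$. Then there exist a Hilbert space $\HH$, a closed convex set $K\subset\HH$ which contains $0$, a linear $\beta$-cocoercive operator $F\colon\HH\to\HH$, metrics $(U_n)_{n\in\NN}$ of the form \eqref{e:Un}, $x_0\neq 0$, and $\rho>1$ such that the iteration
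\[
x_{n+1}=x_n+\lambda\big(J_{\gamma U_nN_K}(x_n-\gamma U_nFx_n)-x_n\big)
\]
satisfies $\|x_n\|=\rho^n\|x_0\|$ for every $n\in\NN$.
\end{proposition}
\begin{proof}
Set $\ell_1=\gamma/\beta>4-2\lambda\geq 2$ and $s=\ell_2=0$. For $\omega\in\left]0,\pi\right[$, define the complex numbers
\begin{equation}
\label{e:rot}
h(\omega)=\frac{\mathrm e^{\mathrm i\omega}-1}{\lambda},\qquad y(\omega)=1+h(\omega),\qquad
g(\omega)=\frac12\Big(1-\frac{y(\omega)}{|y(\omega)|}\Big).
\end{equation}
Then $\operatorname{Re}g=|g|^2$ and $\operatorname{Re}h=-\lambda|h|^2/2$. Consequently,
\[
-\overline{(h+\ell_1g)}\,y=\varphi(\omega)-\mathrm i\,\frac{\ell_1-2}{2\lambda}\sin\omega,
\quad\text{where}\quad
\varphi=\frac{\ell_1}{2}\big(|y|-\operatorname{Re}y\big)-\Big(1-\frac\lambda2\Big)|h|^2.
\]
As $\omega\downarrow 0$,
\begin{equation}
\label{e:small}
|h|^2\sim\omega^2/\lambda^2\quad\text{and}\quad|y|-\operatorname{Re}y\sim\omega^2/(2\lambda^2).
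\end{equation}
Thus $\varphi(\omega)\sim(\ell_1-4+2\lambda)\omega^2/(4\lambda^2)$, and we can fix $\omega_0\in\left]0,\pi\right[$ such that $\varphi>0$ on $\left]0,\omega_0\right]$.

Let $\varepsilon\in\left]0,\omega_0/2\right[$, and let $\EE$ be the complex space $L^2([\varepsilon,\omega_0],\mathrm d\omega/\sin\omega)$, regarded as a real Hilbert space. Let $S$ and $C_0$ be the multiplications by $\mathrm e^{\mathrm i\omega}$ and by $\ell_1g$. Then $C_0\in\CC_{\ell_1}(\EE)$. Take $D_0=0$, $\xi\equiv 1$, and $\eta=0$. We obtain $r_1(0)=\int_\varepsilon^{\omega_0}\varphi(\omega)\,\mathrm d\omega/\sin\omega>0$ and, for every integer $m\geq 1$,
\[
r_1(0)-r_1(-m)=\int_\varepsilon^{\omega_0}\frac{\varphi(\omega)(1-\cos m\omega)}{\sin\omega}\,\mathrm d\omega
+\frac{\ell_1-2}{2\lambda}\int_\varepsilon^{\omega_0}\sin m\omega\,\mathrm d\omega.
\]
The second integral is at least $(1-\cos m\omega_0)/m-\varepsilon\geq-\varepsilon$. The first one is at least the same integral over $[\omega_0/2,\omega_0]$. The latter is positive for each $m$ and, by the Riemann--Lebesgue lemma, it has a positive limit as $m\to+\infty$. It is therefore bounded below by a positive constant independent of $m$ and $\varepsilon$. For small $\varepsilon$, we conclude that $\delta_1<0$. Now apply Theorem~\ref{t:main}, set $F=C/\gamma$, and note that $\gamma N_K=N_K$.
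\end{proof}

\begin{remark}
With a constant step size and relaxation parameter and $\|U_n\|=1$, the extended algorithm of \cite[Section~4]{Gla} requires $\gamma<(4-2\lambda)\beta$. It is stated in Euclidean spaces. For Hilbert spaces, see \cite{Gis} when the metric is constant, and Theorem~\ref{t:pd}(i) with $s=0$ when it increases. Proposition~\ref{p:fb} shows that this bound is optimal for $\lambda\leq 1$. The underlying averagedness constant was known to be tight over all averaged operators \cite{HRY}. That result does not provide a divergent example in which the backward step is a projection.
\end{remark}

\section{Application to composite monotone inclusions}
\label{sec:5}

The composite problem of \cite[Section~5]{Gla} takes the form \eqref{e:prob} in a product space: our $B$ and $D$ collect the operators denoted there by $B_i^{-1}+r_i$ and $D_i^{-1}$. Its algorithm corresponds to $\theta=1$.

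\begin{theorem}
\label{t:pd}
Let $\theta=1$, and consider one of the following two classes.
\begin{itemize}
\item[\rm(M)] All instances. In this case, set $\kappa=4-2\lambda$.
\item[\rm(G)] The instances in which $C$ and $D$ are gradients. In this case, set $\kappa=2/\lambda$ if $\lambda\leq 1$, and $\kappa=4-2\lambda$ if $\lambda\geq 1$.
\end{itemize}
Define
\[
\Gamma=\begin{pmatrix}1-\ell_1/\kappa&-\sqrt s\\-\sqrt s&1-\ell_2/\kappa\end{pmatrix}.
\]
\begin{enumerate}
\item If $\Gamma$ is positive definite, every orbit of every instance in the class converges weakly to a solution to \eqref{e:prob}.
\item If $\Gamma$ is positive semidefinite and $s<1$, every such orbit is bounded.
\item If $\Gamma$ is not positive semidefinite and $s>0$, the class contains an instance with an orbit satisfying {\rm(i)}, {\rm(iii)}, and {\rm(iv)} of Theorem~\ref{t:main}.
\end{enumerate}
\end{theorem}
\begin{proof}
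(i)--(ii): In both cases $s<1$. Center the instance at a solution. Cocoercivity and Young's inequality give
\begin{equation}
\label{e:young}
(\forall x\in\HH)(\forall y\in\HH)\quad-\scal{Cx}{x+y}\leq\ell_1\|y\|^2/4.
\end{equation}
We claim that
\begin{equation}
\label{e:C}
-\scal{Cx_n}{p_n}\leq\Big(1-\frac\lambda2\Big)\frac{\ell_1}{\kappa}\|d_n\|^2+\psi_n-\psi_{n+1},
\quad\text{with}\quad 0\leq\psi_n\leq\frac{\scal{Cx_n}{x_n}}{\lambda}.
\end{equation}
If $\kappa=4-2\lambda$, this follows from \eqref{e:young} with $\psi_n=0$. Otherwise, $\lambda<1$ and $C=\nabla f$, where $f\geq f(0)=0$. Then \eqref{e:young} and the descent lemma yield
\begin{align*}
-\scal{Cx_n}{p_n}&=-\scal{Cx_n}{x_n+\lambda d_n}-(1-\lambda)\scal{Cx_n}{d_n}\\
&\leq\frac{\ell_1\lambda^2}{4}\|d_n\|^2+\frac{1-\lambda}{\lambda}\Big(f(x_n)-f(x_{n+1})+\frac{\ell_1\lambda^2}{2}\|d_n\|^2\Big).
\end{align*}
This is \eqref{e:C} with $\kappa=2/\lambda$ and $\psi_n=(1-\lambda)f(x_n)/\lambda$, since $f(x_n)\leq\scal{Cx_n}{x_n}$. The analogue of \eqref{e:C} holds for $D$, with a sequence $(\psi_n')$.

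Set $\phi_n=\psi_n+\psi'_n$ and $w_n=(\|d_n\|_{U_n^{-1}},\|e_n\|_{V_n^{-1}})\in\RR^2$. By \eqref{e:metrics},
\[
Q_n(d_n,e_n)-\frac{\ell_1}{\kappa}\|d_n\|^2-\frac{\ell_2}{\kappa}\|e_n\|^2\geq\scal{\Gamma w_n}{w_n}
\quad\text{and}\quad\|w_n\|^2\geq\|d_n\|^2+\|e_n\|^2.
\]
Since $\scal{a_n}{p_n}\geq 0$ and $\scal{b_n}{q_n}\geq 0$, we deduce \eqref{e:lyap} from \eqref{e:id} and \eqref{e:C}, with $\varepsilon$ equal to $1-\lambda/2$ times the smallest eigenvalue of $\Gamma$. Lemma~\ref{l:conv} gives both assertions.

(iii): The off-diagonal entries of $\Gamma$ are negative, so there exist $t_1,t_2\geq 0$ such that
\begin{equation}
\label{e:neg}
t_1^2+t_2^2-2\sqrt s\,t_1t_2<(\ell_1t_1^2+\ell_2t_2^2)/\kappa.
\end{equation}
Let $S$ be a surjective linear isometry of a space $\EE$, let $F\in\CC_1(\EE)$ be positively homogeneous and commute with $S$, and let $\zeta\in\EE$ be such that $h=(S\zeta-\zeta)/\lambda\neq 0$. In Theorem~\ref{t:main}, take $C_0=\ell_1F$, $D_0=\ell_2F$, $\xi=t_1\zeta$, and $\eta=t_2\zeta$. Apply Lemma~\ref{l:id} to $(S^n\xi,S^n\eta)$, with identity metrics and $L=\sqrt s\Id$. The first term on the right of \eqref{e:id} vanishes, and we get
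\[
r_1(0)+r_2(0)=\Big(1-\frac\lambda2\Big)\|h\|^2\Big(\chi(\ell_1t_1^2+\ell_2t_2^2)-\big(t_1^2+t_2^2-2\sqrt s\,t_1t_2\big)\Big),
\]
where
\[
\chi=-\frac{\scal{F\zeta}{\zeta+h}}{(1-\lambda/2)\|h\|^2}.
\]
Since $\theta=1$, condition (a) of Theorem~\ref{t:main} reduces to $r_1(0)+r_2(0)>0$. By \eqref{e:neg}, it suffices to make $\chi$ arbitrarily close to $1/\kappa$, with $F$ a gradient in class (G). There are three cases.

\emph{$\lambda\geq 1$, either class.} Let $\varepsilon>0$. Take $\EE=\RR^2$, $S\colon(t,u)\mapsto(t,-u)$, and $\zeta=((1-1/\lambda)/\varepsilon,1)$. Let $F$ be the gradient of half the squared distance to the cone $\{(t,u)\mid|u|\leq\varepsilon t\}$. Then
\[
h=(0,-2/\lambda),\qquad F\zeta=\frac{(-\varepsilon,1)}{\lambda(1+\varepsilon^2)},\qquad
\chi=\frac{1}{(4-2\lambda)(1+\varepsilon^2)}.
\]

\emph{$\lambda<1$, class {\rm(G)}.} Take $\EE=\RR$, $S=-\Id$, $F=\Id$, and $\zeta=1$. Then $h=-2/\lambda$ and $\chi=\lambda/2$.

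\emph{$\lambda<1$, class {\rm(M)}.} Take $\EE=\mathbb C$ and $\zeta=1$. Let $S$ and $F$ be the multiplications by $\mathrm e^{\mathrm i\omega}$ and by the number $g(\omega)$ of \eqref{e:rot}. Then $\scal{F\zeta}{\zeta+h}=(\operatorname{Re}y-|y|)/2$. By \eqref{e:small}, $\chi\to 1/(4-2\lambda)$ as $\omega\downarrow 0$.
\end{proof}

\begin{remark}
Positive definiteness of $\Gamma$ amounts to the inequalities in \eqref{e:range}. If $s>0$ and $\ell_1+\ell_2>0$, positive semidefiniteness forces $s<1$, and it is then necessary and sufficient for the boundedness of all orbits.

When $\ell_1=\ell_2=\ell$, the range of class (M) reads $s<1$ and
\[
\lambda<2-\frac{\ell}{2(1-\sqrt s)}.
\]
For one composite term, this is the limit as $\varepsilon\downarrow 0$ of the relaxation bound in \cite[Section~5]{Gla}, which is therefore optimal. Here we read the quantity $\zeta_n$ of that paper as in \cite[Corollary~6.2]{CV14}, with numerator $\delta_n$. The printed numerator $1+\delta_n$ would make the condition independent of $L$. For $\lambda\geq 1$, the bound is optimal even for convex-concave saddle point problems. By contrast, with constant metrics and a quadratic smooth term, \cite{CKCH} allows every $\lambda<2$ under a step size condition which does not depend on $\lambda$.

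Sufficient conditions of product form appear for constant metrics in \cite{LP15}. The term $\psi_n$ used for class (G) is a discrete version of the Lyapunov functions of \cite{AA15,Bol03}.
\end{remark}

We finally turn to the extrapolation parameter. Changing it never permits $s>1$.

\begin{theorem}
\label{t:cp}
Let $\lambda=1$, and consider the instances in which $C=0$, $D=0$, and $A$ and $B$ are subdifferentials of proper lower semicontinuous convex functions.
\begin{enumerate}
\item If $\theta\geq 1$ and $s<(2\theta-1)/\theta^2$, every orbit converges weakly to a solution to \eqref{e:prob}.
\item Suppose that $\theta\geq 1$ and $s>(2\theta-1)/\theta^2$, or that $\theta<1$ and $s>0$. Then one of these instances has an orbit satisfying {\rm(i)}, {\rm(iii)}, and {\rm(iv)} of Theorem~\ref{t:main}. In particular, the method diverges geometrically on a bilinear game $\min_{x\in K_1}\max_{v\in K_2}\scal{Lx}{v}$ which has a saddle point.
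\end{enumerate}
\end{theorem}
\begin{proof}
(i): We have $s<1$. After centering at a solution, $A=\partial f$ with $f\geq f(0)=0$. Let $n\geq 1$. Since $x_n=p_{n-1}$, we have $0\leq f(x_n)\leq\scal{a_{n-1}}{p_{n-1}}$. Since $a_n\in\partial f(x_{n+1})$, \eqref{e:data} gives
\begin{align*}
\scal{Ld_n}{q_n}&=\scal{Ld_n}{e_n}-\|d_n\|^2_{U_n^{-1}}-\scal{a_n}{d_n}\\
&\leq\scal{Ld_n}{e_n}-\|d_n\|^2_{U_n^{-1}}+f(x_n)-f(x_{n+1}).
\end{align*}
Set $\phi_n=(\theta-1)f(x_n)$. It follows from \eqref{e:id} and \eqref{e:metrics} that
\begin{multline*}
Q_n(x_n,v_n)+2\phi_n-Q_n(x_{n+1},v_{n+1})-2\phi_{n+1}\\
\geq(2\theta-1)\|d_n\|^2_{U_n^{-1}}+\|e_n\|^2_{V_n^{-1}}-2\theta\sqrt s\,\|d_n\|_{U_n^{-1}}\|e_n\|_{V_n^{-1}}.
\end{multline*}
The quadratic form on the right is positive definite because $\theta^2s<2\theta-1$. Lemma~\ref{l:conv} applies.

(ii): We use Theorem~\ref{t:main} with $\ell_1=\ell_2=0$, $\EE=\RR$, $S=-\Id$, and $C_0=D_0=0$. If $\theta<1$, condition (a) holds with $\xi=\eta=0$ and $c=1$. If $\theta\geq 1$, take $\xi=1$ and $\eta=\theta\sqrt s$. Then
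\[
r_1(k)=(-1)^k(\theta s-2),\quad r_2(k)=(-1)^k\theta s,\quad\delta_1=2\max\{2-\theta s,0\},\quad\delta_2=0.
\]
The number $r_1(0)+r_2(0)-(\theta-1)\delta_1$ equals $2\theta s-2$ if $\theta s\geq 2$, and $2(\theta^2s-2\theta+1)$ otherwise. It is positive in both cases. Hence (a) holds for $c$ slightly larger than $\delta_1$.
\end{proof}

\begin{remark}
For every $\theta\geq 1$, we have $(2\theta-1)/\theta^2<4/(1+2\theta)$. Thus, for every $\theta>0$, the range under increasing metrics is strictly smaller than the constant metric range of \cite{BUG,Upa}. For example, if $\theta=1$ and $1<s<4/3$, the method converges weakly on the game in (ii) with $U_n=V_n=\Id$. It diverges on the same game with the smaller metrics \eqref{e:Un}, which increase pointwise to $\Id$. We have not decided weak convergence on the boundaries of the ranges in Theorems~\ref{t:pd} and~\ref{t:cp}.
\end{remark}

\end{document}
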